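# The Price of Self-Selection in Personalized Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Users combine recommendations with private preferences, and they rate only what they choose. Schmit and Riquelme showed that this feedback loop makes naive estimators inconsistent. We determine what it costs to learn a personalized model in spite of the loop. For any class of $N$ models whose predictions for each user lie in $d$ dimensions, and for arbitrary unknown preferences, we obtain regret $O(d\sqrt{T\log N})$ from ordinary bounded ratings. This is optimal up to a factor $\sqrt{\log T}$, even for i.i.d. users, and exceeds the contextual bandit rate by $\sqrt d$. For linear models with history-dependent preferences, the minimax regret is $\tilde\Theta(d^{3/2}\sqrt T)$, and an efficient algorithm attains it. The method extends to users who see only a short list of items.

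## 1 Introduction

A rating says something about the item and something about the person who picked it. Consider a diner who books a restaurant with a mediocre score because she loves its cuisine. She leaves five stars. The platform cannot tell whether it underestimated the restaurant or merely heard from an enthusiast. Worse, its own scores determine whom it hears from.

Schmit and Riquelme [20] gave a clean model of this interaction and proved that averaging the ratings can lead to linear regret. Their positive result assumes unbiased feedback, which requires either assigning items to users or asking users a different question. In their simulations, ridge regression and matrix factorization both degrade when trained on self-selected data. They close with two problems: making such models consistent, and handling users who see only part of the inventory.

We address both with ordinary ratings, free choice among the displayed items, and no distributional assumption on preferences. The key observation is that when the platform perturbs its scores, the user's *choice* reveals the gradient of her maximal perceived utility. This is exactly the term needed to cancel the selection effect in her *rating*.

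### 1.1 Main results

First, we give a scoring algorithm for an arbitrary class of $N$ quality models. Its regret, measured against the best item for each individual user, is $O(d\sqrt{T\log N})$. Here $d$ is at most the number of items and at most the dimension of the item features. Preferences may be correlated, may drift, and may react to the past.

Second, we prove a lower bound that matches up to $\sqrt{\log T}$, using i.i.d. users. Without private preferences, regret $O(\sqrt{dT\log N})$ is attainable [10]. In the worst case, self-selection therefore costs a factor $\sqrt d$, up to logarithms.

Third, we show that the minimax regret for linear models is $\tilde\Theta(d^{3/2}\sqrt T)$. With unbiased feedback, the same users can be served with regret $\tilde O(d\sqrt T)$.

Finally, a platform that displays $m$ items can earn a fraction $1-e^{-m/k}$ of the welfare of the best policy in a given class of $k$-item list policies, up to regret of order $\sqrt T$.

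The lower bounds require a horizon that is polynomially large in $d$, and they use catalogues of exponential size. The algorithms for general classes enumerate the class.

### 1.2 Related work

Three lines of research are relevant. The first concerns *selection bias*. Propensity weighting [21] needs selection probabilities, which here depend on hidden preferences. Choice by comparative advantage is the Roy model of econometrics [12], and Cherapanamjeri et al. [9] estimate linear models under such selection with Gaussian noise. Recommendations and subsidies have been used as instruments by Ngo et al. [17] and by Chen and Xie [8]. We use scores as instruments too. They violate the usual exclusion restriction, because they change the preferences of the users who end up with each item.

The second is *social learning*. Acemoglu et al. [2] study the selection effect in reviews of a single product, with a known distribution of tastes. Komiyama and Noda [14] learn from the choices of informed users instead of from ratings.

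The third is the *bandit* literature. The closest model is that of Bordt and von Luxburg [5], in which a machine advises a privately informed human. For arbitrary human response rules they prove a lower bound of order $\sqrt{TN}$, even with two actions. For the users of [20], we obtain logarithmic dependence on $N$. We know of no earlier regret guarantee for general personalized models in this setting. The rate $d^{3/2}\sqrt T$ is familiar from linear Thompson sampling [3], where the extra $\sqrt d$ can be avoided [1, 11]. In our problem it cannot. Rajaraman and Han [19] separate convex from linear bandits with a $d^{4/3}\sqrt T$ lower bound. Our losses are not convex in the scores, and our construction is different.

We borrow several tools. That choices give the gradient of maximal utility is classical [16]. Our weighting scheme descends from Exp4 [4], with an optimistic term in the spirit of [22] and a robust multiplier in the spirit of [7]. The Gaussian update for linear models resembles that of [15]. The way we sample lists, and the concavity behind it, are due to Pasteris et al. [18]. The i.i.d. lower bound uses the proof of the leftover hash lemma [13].

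### 1.3 Organization

Section 2 describes the model. Section 3 gives the algorithm and Section 4 shows that it is optimal. Section 5 treats specific personalization methods and short lists, and Section 6 concludes. Proofs are in the appendix.

## 2 Modeling personalized interaction

At each time $t=1,\dots,T$, with $T\ge2$, an agent arrives with a public context $z_t$. The context determines a finite set of items. Item $i$ has an unknown quality $Q_{it}\in[0,1]$, and the agent has a private preference $\theta_{it}$. Her expected value for the item is
$$u_{it}=Q_{it}+\theta_{it}\in[0,1].$$
The platform posts real scores $s_{it}$, and the agent selects
$$a_t=\arg\max_i\ (s_{it}+\theta_{it}),$$
with ties going to the smallest index. The platform observes $a_t$ and a rating $V_t\in[0,1]$ whose conditional mean is $u_{a_tt}$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_i u_{it}-u_{a_tt}\Big).$$
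The choice rule and the regret are those of [20]. We add contexts and work on a bounded rating scale. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Preferences and model classes

The context and preferences at time $t$ may depend on the qualities and on the entire past. They are fixed before the platform randomizes at time $t$.

The platform has a class $\mathcal F$ of $N\ge2$ functions $f(z,i)\in[0,1]$. The class is *$\varepsilon$-accurate* if some fixed $f^*\in\mathcal F$ satisfies $|f^*(z_t,i)-Q_{it}|\le\varepsilon$ for all $i,t$. It has *width* at most $d\ge1$ if, for every $z$, the vectors $f(z,\cdot)$ lie in an affine space of dimension $d$.

With $K$ items, every class has width at most $K$. A model that takes the inner product of known item features in $\mathbb R^d$ with an arbitrary function of the context has width at most $d$, however many items there are.

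### 2.2 Incentives

As in [20], agents take scores at face value and rate honestly. The regret at time $t$ is the most that agent $t$ could gain by choosing differently, even if she knew the qualities. A sublinear regret bound therefore also says that the average agent has vanishing reason to distrust the scores.

## 3 Consistency

We first build a statistic whose mean is zero for the true model, whatever the preferences. We then turn it into a scoring algorithm.

### 3.1 Cancelling the selection effect

Fix a time step and drop $t$. The platform holds a distribution $\nu$ over hypotheses $h$. Each predicts a vector of qualities $q_h$, and the mean $\mu=\int q_h\,d\nu$ has entries in $[0,1]$. Only differences of scores matter, so we set
$$\delta_{hi}=(q_{hi}-\mu_i)-(q_{h1}-\mu_1).$$
Whitening gives vectors $e_h,\phi_i$ of dimension at most $d$ such that
$$\delta_{hi}=\langle e_h,\phi_i\rangle,\qquad \phi_1=0,\qquad \int e_h\,d\nu=0,\qquad\int e_he_h^\top d\nu=I .$$
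Let $\xi$ be a standard Gaussian vector, $\gamma_i=\langle\xi,\phi_i\rangle$, and $\omega=\mathbb E\max_i\gamma_i$. Fix any $\bar r$ with $4\le\bar r\omega\le8$, taking $\bar r=\infty$ if $\omega=0$.

Let $j$ be the item that the agent would select at scores $\mu$, and define
$$g_i=(\mu_j+\theta_j)-(\mu_i+\theta_i),\qquad D_h=\max_i\,(q_{hi}+\theta_i)-(q_{hj}+\theta_j).$$
Thus $g_i$ is the apparent cost of steering her to item $i$, and $D_h$ is the regret of posting $\mu$ if $h$ is true. The platform observes neither.

**Proposition 1.** *Let the platform post $\mu+r\gamma$, where $r>0$, and observe the choice $a$ and the rating $V$. Define*
$$\tau_h=r\langle e_h,\xi\rangle\,(V+r\gamma_a-\delta_{ha})-r^2\delta_{ha},\qquad \kappa(r)=\mathbb E[r\gamma_a].$$
*For every preference vector $\theta$:*

1. *$\mathbb E\tau_h=r\,\mathbb E[\langle e_h,\xi\rangle(Q_a-q_{ha})]$. In particular, $\mathbb E\tau_h=0$ if $q_h=Q$.*
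2. *$\int\tau_h\,d\nu=-r\gamma_a$ for every outcome.*
3. *$\kappa(r)\ge\mathbb Eg_a\ge0$, and $\kappa(r)\ge1$ if $r\ge\bar r$.*
4. *If $q_h$ has entries in $[0,1]$, then $D_h\le2$. If also $r\ge\min(\|e_h\|,\bar r)$, then $D_h\le7\kappa(r)$.*

We can think of $\tau_h$ as a payment to hypothesis $h$. The truth breaks even, while the average hypothesis loses $\kappa(r)$. That same amount bounds both the cost of perturbing the scores and the regret of leaving them alone. So whenever there is regret, the truth gains on its competitors.

### 3.2 The scoring algorithm

The hypotheses are the members of $\mathcal F$. Each starts with weight 1, and $\nu$ is proportional to the weights. At every time step the platform does the following.

1. For each $h$, let $r_h$ be the smaller of $\bar r$ and the least power of two that is at least $\max(1,\|e_h\|)$. Set
$$\pi(r)=\nu\{h:r_h=r\},\qquad \lambda_h(r)=\mathbf 1\{r=r_h\}/\pi(r),\qquad \bar\lambda=1 .$$
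2. Independently draw $R\sim\pi$, the vector $\xi$, and a fair coin $B\in\{0,1\}$. Post $\mu+BR\gamma$.
3. With $\tau_h$ evaluated at $r=R$, compute
$$X_h=(1-2B)\delta_{ha}+B\Big[\big(1+14\lambda_h(R)\big)R\gamma_a+(1+14\bar\lambda)\,\tau_h\Big].\tag{1}$$
For a large enough constant $C$, let $v_h=C\big(1+d\|e_h\|^2+(r_h\omega)^2/\pi(r_h)\big)$.
4. With step size $\eta$, multiply the weight of $h$ by
$$M_h=\begin{cases}(1+\eta X_h+\eta^2X_h^2)(1+4\eta^2v_h)&\text{if }\eta^2v_h\le1/4,\\ 3&\text{otherwise.}\end{cases}\tag{2}$$

**Proposition 2.** *Let $\mathcal F$ be $\varepsilon$-accurate and of width at most $d$. For a suitable $\eta$ depending only on $d,N,T,\varepsilon$, and for every sequence of agents,*
$$\mathbb ER_T\le C\,d\,\big(\sqrt{T\log N}+\varepsilon T\big).$$

The algorithm never estimates a preference distribution, and there need not be one. Nor does it necessarily recover the qualities. It learns them only as far as they affect the agents' choices. The term $\varepsilon T$ lets us handle infinite classes through finite covers.

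## 4 Efficiency

Proposition 2 is linear in $d$, whereas contextual bandits pay only $\sqrt d$. We now show that this loss is unavoidable.

### 4.1 Formal result

**Proposition 3.** *Suppose $\log N\ge C(d+\log T)$ and $T\ge Cd^4\log N$. There is a class $\mathcal F$ of size at most $N$ and width at most $d$ with the following property. For every platform, there is an i.i.d. sequence of agents for which $\mathcal F$ is $0$-accurate and*
$$\mathbb ER_T\ge c\,d\sqrt{\frac{T\log N}{\log T}} .$$

The platform may post arbitrary real scores here. In particular, it may force the agent to take any item.

### 4.2 Remarks

The construction is short to describe. Items are vectors $x$, and quality varies as $\langle q,x\rangle$. An agent has a random anchor $y_0$ and likes many items $y_0+y_k$, where the $y_k$ are independent copies of $y_0$. She also likes one good item, $y_0+q$. To a platform that does not know $q$, this item looks like all the others, so she almost never ends up with it.

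Her rating of $y_0+y_k$ varies as $\langle q,y_k-y_0\rangle$. The platform sees only the sum $y_0+y_k$, and by symmetry the difference has conditional mean zero. Scores can break this symmetry only slightly. The squared signal in a rating is of order $\log T$, compared with $d$ for an unbiased rating.

## 5 Personalization methods

### 5.1 Linear models

Suppose $Q_{it}=\frac12+\langle w,x_{it}\rangle$, with observed features $x_{it}\in\mathbb R^d$ satisfying $\|x_{it}\|\le1$ and an unknown $w$ satisfying $\|w\|\le\frac12$.

**Proposition 4.** *In the linear model:*

1. *An algorithm that stores only a mean and a covariance matrix achieves $\mathbb ER_T\le Cd^{3/2}\sqrt T\log T$ for every sequence of agents.*
2. *If $T\ge Cd^5$, then for every platform there are a vector $w$ and a history-dependent sequence of agents with $\mathbb ER_T\ge c\,d^{3/2}\sqrt{T/\log T}$.*

Each step of the algorithm uses $O(\log T)$ linear maximizations over the items, a few $d\times d$ matrix operations, and one projection onto a ball.

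This result measures the value of the unbiased feedback proposed in [20]. With such feedback, the platform can post upper confidence bounds $s_{it}\ge Q_{it}$. Then $\max_iu_{it}\le s_{a_tt}+\theta_{a_tt}$, so the regret at time $t$ is at most $s_{a_tt}-Q_{a_tt}$. These confidence widths sum to $\tilde O(d\sqrt T)$ [1]. The extra factor $\sqrt d$ is thus due to the bias in the ratings.

### 5.2 Matrix factorization

Rank-$r$ models with bounded factors, for $n$ users and $K$ items, have a $1/T$-cover with $\log N=O(r(n+K)\log(rT))$. If each visit offers at most $d$ candidate items, Proposition 2 gives regret $\tilde O(d\sqrt{r(n+K)T})$. The private preferences need not have low rank.

### 5.3 Short lists

Now let the platform choose at most $m$ of the $K$ items to display, and let the agent select among these. We compare with a finite class $\mathcal S$ of list policies, each mapping a context to a set of $k$ items.

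**Proposition 5.** *Let $\mathcal F$ be $0$-accurate and of width at most $d$. There is an algorithm such that, for every sequence of agents and every $S\in\mathcal S$,*
$$\mathbb E\sum_{t=1}^T\Big[(1-e^{-m/k})\max_{i\in S(z_t)}u_{it}-u_{a_tt}\Big]\le C\,m\min(d,m)\sqrt{\frac Kk\,T\log(N|\mathcal S|)} .$$

The benchmark gives each agent her truly best item on the list. With $m=\lceil k\log T\rceil$, the approximation factor costs at most 1 in total.

## 6 Discussion

Self-selection does not prevent a platform from learning a personalized model. Randomized scores and a corrected update give $\sqrt T$ regret for every finite class and all bounded preferences. Up to logarithms, the worst-case price is a factor $\sqrt d$.

### 6.1 Future work

Our lower bounds use large catalogues and preferences that are correlated across items. Better rates may be possible for small catalogues or independent preferences. We also leave open the rate for linear models with i.i.d. agents, the optimal trade-off for short lists, and the existence of an oracle-efficient version of Proposition 2.

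### 6.2 The bigger picture

The same behavior causes the problem and solves it. Ratings are biased because users optimize. Because they optimize, their choices also supply the correction. A system that records the scores it displayed, the choice and the outcome can exploit this without modeling its users' tastes.

## A Appendix

In the upper bound proofs, expectations within a time step are conditional on the past and on the current agent. We write $\rho=\max_iu_i-\mathbb Eu_a$ for the expected regret of the step.

### Proof of Proposition 1

The function $G(\xi)=\max_i(\mu_i+r\gamma_i+\theta_i)$ is Lipschitz, with gradient $r\phi_a$ almost everywhere. Gaussian integration by parts gives
$$\mathbb E[\langle e_h,\xi\rangle G(\xi)]=r\,\mathbb E\delta_{ha}.$$
Moreover,
$$\mathbb E[V\mid\xi]+r\gamma_a-\delta_{ha}=G(\xi)+(Q_a-q_{ha})+(q_{h1}-\mu_1).$$
Multiplying by $r\langle e_h,\xi\rangle$ and taking expectations proves part 1. Part 2 follows from $\int e_h\,d\nu=0$ and $\int\langle e_h,\xi\rangle\langle e_h,\phi_a\rangle\,d\nu=\gamma_a$.

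The vector $\mu+\theta=u+\mu-Q$ has entries in $[-1,2]$, so $0\le g_i\le3$. Let $\Gamma=\mathbb E\max_i(r\gamma_i-g_i)$. The maximum is attained at $a$, so $\kappa(r)=\Gamma+\mathbb Eg_a$. Taking $i=j$ shows $\Gamma\ge0$, and also $\Gamma\ge r\omega-3$. This proves part 3.

For part 4, let $i$ attain the maximum in $D_h$. Then $0\le D_h=\delta_{hi}-\delta_{hj}-g_i\le2$. If $r\ge\bar r$, part 3 finishes the proof. If $r\ge\|e_h\|$, the centered Gaussian $Z=r(\gamma_i-\gamma_j)$ has standard deviation $\sigma=r\|\phi_i-\phi_j\|\ge\delta_{hi}-\delta_{hj}$. Subtracting the mean-zero variable $r\gamma_j$ inside $\Gamma$ gives
$$\Gamma\ge\mathbb E(Z-g_i)_+\ge\mathbb P(Z\ge\sigma)\,D_h\ge D_h/7.\qquad\blacksquare$$

### Proof of Proposition 2

We use two lemmas, stated generally enough for later use.

**Lemma 6.** *Let $\pi$ be finitely supported in $(0,\bar r]$. Let $\lambda_h(r)\ge0$ satisfy $\int\lambda_h(r)\,d\nu=\bar\lambda\le12$ on the support of $\pi$. Post $\mu+BR\gamma$ and define $X_h$ by (1). Then $\int X_h\,d\nu=0$ for every outcome.*

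*Suppose $q_h$ has entries in $[0,1]$ and $\|q_h-Q\|_\infty\le\varepsilon$. Call $h$ covered if $\pi(r)\lambda_h(r)\ge1$ for some $r\ge\min(\|e_h\|,\bar r)$. Then*
$$\mathbb EX_h\ge\rho-C\varepsilon(1+\|e_h\|\,\mathbb ER)-2\cdot\mathbf 1\{h\text{ is not covered}\}.$$

*Proof.* The first claim follows from part 2 of Proposition 1. Write $\mathbb E'$ for expectation given $B=1$. Then
$$\mathbb EX_h=\tfrac12\mathbb E'[\delta_{hj}-\delta_{ha}]+\tfrac12\mathbb E\kappa(R)+7\,\mathbb E[\lambda_h(R)\kappa(R)]+\tfrac12(1+14\bar\lambda)\mathbb E'\tau_h.\tag{3}$$
Replacing $Q$ by $q_h$ changes the regret by at most $2\varepsilon$. Also, $q_{hi}+\theta_i$ equals $\delta_{hi}-g_i$ plus a constant. Hence
$$\rho\le2\varepsilon+D_h+\tfrac12\mathbb E'[\delta_{hj}-\delta_{ha}+g_a].$$
Proposition 1 gives $\mathbb E'g_a\le\mathbb E\kappa(R)$ and $|\mathbb E'\tau_h|\le\varepsilon\|e_h\|\mathbb ER$. The third term of (3) is nonnegative, and it is at least $D_h$ if $h$ is covered. Since $D_h\le2$, the lemma follows. $\square$

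**Lemma 7.** *Let $\mathcal H$ be finite, with unit initial weights updated by (2). Suppose that at each step $t$,*
$$\int X_h\,d\nu=0,\qquad\mathbb EX_h^2\le v_h,\qquad\int v_h\,d\nu\le\bar v,\qquad\mathbb EX_{h^*}\ge\rho_t-\varepsilon\sqrt{v_{h^*}} .$$
*Here $h^*$ and $\bar v\ge1$ are fixed, while $v_h$ and $\rho_t\le1$ are determined before the platform randomizes. Put $L=\log|\mathcal H|+\varepsilon^2T$ and $\eta=\sqrt{L/(\bar vT)}$. Then $\mathbb E\sum_t\rho_t\le11\sqrt{\bar vTL}$.*

*Proof.* If $\eta>1$, the bound exceeds $T$, so assume $\eta\le1$. Put $x=\eta X_h$ and $y=\eta^2v_h$, and note that $|\mathbb Ex|\le\sqrt y$.

If $y\le1/4$, then $\mathbb EM_h\le(1+\mathbb Ex+y)(1+4y)\le1+\mathbb Ex+8y$. If $y>1/4$, then $M_h=3\le1+\mathbb Ex+10y$. By Jensen's inequality, the logarithm of the final total weight has mean at most $\log|\mathcal H|+10\eta^2\bar vT$.

For all real $x$, we have $\log(1+x+x^2)\ge x-x^2$. Indeed, the left side is at least $x$ for $x\le1$ and is positive for $x>1$. Also, $\log(1+4y)\ge2y$ for $y\le1/4$. So for $h=h^*$ and $y\le1/4$,
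$$\mathbb E\log M_{h^*}\ge\eta\rho_t-\varepsilon\sqrt y+y\ge\eta\rho_t-\varepsilon^2/4 .$$
The final bound also holds for $y>1/4$, because $\log3>1$. The weight of $h^*$ is at most the total weight, so $\eta\,\mathbb E\sum_t\rho_t\le L+10\eta^2\bar vT$. $\square$

**Bounding the moments.** Since $\gamma_1=0$, we have $\|\phi_i\|=\sqrt{2\pi}\,\mathbb E(\gamma_i)_+\le\sqrt{2\pi}\,\omega$ and $\mathbb E\|\gamma\|_\infty\le2\omega$. Gaussian concentration, applied to the Lipschitz function $\|\gamma\|_\infty$ of $\xi$, gives for $r\le\bar r$
$$r\|\phi_i\|\le21,\qquad\mathbb E(r\|\gamma\|_\infty)^4\le C(r\omega)^4\le C.\tag{4}$$
For $h\in\mathcal F$ we have $|\delta_{ha}|\le2$ and $r^2|\delta_{ha}|\le21r\|e_h\|$. By Cauchy–Schwarz, $\mathbb E\tau_h^2\le Cr^2\|e_h\|^2$ at scale $r$. Furthermore,
$$\mathbb ER^2\le4\int(1+\|e_h\|^2)\,d\nu\le8d,\qquad \mathbb E[\lambda_h(R)^2R^2\gamma_a^2]\le\frac{C(r_h\omega)^2}{\pi(r_h)} .$$
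Hence $\mathbb EX_h^2\le v_h$. The support of $\pi$ consists of powers of two below $\bar r$ and possibly $\bar r$ itself. Therefore
$$\int v_h\,d\nu\le C\Big(1+d^2+\sum_{r:\,\pi(r)>0}(r\omega)^2\Big)\le Cd^2 .$$
Every hypothesis is covered at $r=r_h$. Lemma 6 then gives $\mathbb EX_{f^*}\ge\rho-\varepsilon\sqrt{v_{f^*}}$, provided the constant in $v_h$ is large enough. Lemma 7 with $\bar v=Cd^2$ completes the proof. $\blacksquare$

### The hard agents

Both lower bounds use the following construction. By conditioning on its random seed, we may assume that the platform is deterministic.

Items are the points of a finite ordered set $\mathcal X\subset[-4,4]^d$. A hidden parameter and the context determine a vector $q_t\in[-1,1]^d$. Item $x$ has quality $\frac12+\beta\langle q_t,x\rangle$, where $\beta d\le1/128$.

The past determines a center $\bar q_t\in[-1,1]^d$ and a mean-zero law $\mathcal D_t$ on $[-2,2]^d$. We require:

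**(S)** If $y,y'$ are independent draws from $\mathcal D_t$, then conditionally on $y+y'$, the inner product of $y'-y$ with any unit vector is centered and sub-Gaussian with variance proxy 4.

Let $n=T^2$ and $\delta=q_t-\bar q_t$. Draw $y_0,\dots,y_n$ independently from $\mathcal D_t$, and set $y_{n+1}=\delta$. For $k\ge1$, let $x_k$ be $y_0+y_k$ rounded to $\mathcal X$, with error at most $1/T$ in each coordinate. The agent *likes* $x_1,\dots,x_{n+1}$, and her preferences are
$$\theta(x)=-\beta\langle\bar q_t,x\rangle-2\beta\langle\delta,y_0\rangle-\tfrac14\mathbf 1\{x\text{ not liked}\}.$$
Ratings are Bernoulli with mean
$$u(x)=\tfrac12-\tfrac14\mathbf 1\{x\text{ not liked}\}+\beta\langle\delta,x-2y_0\rangle\in[\tfrac18,\tfrac58].$$

**The shadow process.** We analyze the process in which each agent likes only $x_1,\dots,x_n$. Call a step *forced* if she selects an item that she does not like.

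Let $O_t$ record whether the step is forced, together with the selected item $a_t$. If the step is not forced, $O_t$ also records $y_0+y_k$ for the least $k$ with $x_k=a_t$. The record $H_t$ consists of the contexts, scores, variables $O_\tau$ and ratings before time $t$. Both $\bar q_t$ and $\mathcal D_t$ will be functions of $H_t$.

The term $2\beta\langle\delta,y_0\rangle$ does not affect choices. So, given $H_t$ and $z_t$, the variables $y_0,\dots,y_n,O_t$ are independent of the hidden parameter. Given that parameter and $H_t,z_t,O_t$, the rating is therefore Bernoulli with mean
$$p_t+\beta\langle\delta,\Delta_t\rangle,\qquad\Delta_t=\mathbb E[a_t-2y_0\mid H_t,z_t,O_t],\tag{5}$$
where $p_t=\frac14$ on forced steps and $p_t=\frac12$ otherwise.

**Lemma 8.** *If $T\ge\max(d,3)$, then for a universal constant $C_0$,*
$$\mathbb E[\|\Delta_t\|^2\mid H_t,z_t]\le C_0\big(\log T+d\,\mathbb P(\text{forced}\mid H_t,z_t)\big).$$

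*Proof.* Condition on $H_t,z_t$. On forced steps, $\|\Delta_t\|^2\le64d$. On other steps, $\Delta_t$ is within distance 1 of $\Delta'=\mathbb E[y_k-y_0\mid O_t]$, where $k$ is the selected index.

The vector $\Delta'$ is a function of the recorded sum $\sigma$. Let $\psi(\sigma)=\Delta'/\|\Delta'\|$, taking any fixed unit vector where this is undefined. Put $Z_l=\langle\psi(y_0+y_l),y_l-y_0\rangle$. Then $\|\Delta'\|=\mathbb E[Z_k\mid O_t]$. Property (S) gives $\mathbb Ee^{Z_l^2/16}\le\sqrt2$ for each fixed $l\le n$. By Jensen's inequality,
$$\mathbb E\big[\|\Delta'\|^2\mathbf 1\{\text{not forced}\}\big]\le\mathbb E\max_{l\le n}Z_l^2\le16\log(\sqrt2\,n).\qquad\square$$

**Coupling.** Order the items by $s(x)-\beta\langle\bar q_t,x\rangle$, breaking ties as the agent does. A *hit* occurs if $x_{n+1}$ is strictly ahead of all of $x_1,\dots,x_n$.

Without a hit, either $x_{n+1}$ equals another liked item or neither the real nor the shadow agent selects it. In both cases they select the same item and value it equally. We may therefore couple the two processes so that they agree before the first hit. On those steps, the real regret is at least
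$$\ell_t=\beta\langle\delta,x_{n+1}-a_t\rangle+\tfrac14\mathbf 1\{\text{forced}\},\qquad|\ell_t|\le1 .$$
On all steps it is nonnegative.

Suppose that, given $H_t,z_t$, the vector $\delta$ is another independent draw from $\mathcal D_t$. By exchangeability and $\mathbb E\delta=0$, we then have, conditionally on $H_t,z_t$,
$$\mathbb P(\text{hit})\le T^{-2},\qquad\mathbb E\ell_t\ge\beta\,\mathbb E\|\delta\|^2+\tfrac14\mathbb P(\text{forced})-1/T.\tag{6}$$
The term $1/T$ accounts for rounding.

### Proof of Proposition 3

Let $b=\lfloor\log_2N\rfloor$. The hypotheses ensure $b\ge2d+8\log_2T$. Draw the parameter $w$ uniformly from $\mathbb F_2^b$. Contexts are independent uniform $d\times b$ matrices over $\mathbb F_2$, and $q_t=(-1)^{z_tw}$ coordinatewise. As $w$ varies, the qualities form a class of size at most $N$ and width at most $d$.

Take $\bar q_t=0$, let $\mathcal D_t$ be uniform on $\{\pm1\}^d$, and let $\mathcal X=\{-2,0,2\}^d$. For fixed $w$, the agents are i.i.d. Given $y+y'$, the coordinates of $y'-y$ are independent, and each is either zero or uniform on $\{\pm2\}$. This gives (S). Set $\beta^2=b/(C_1T\log T)$ for a large constant $C_1$. The assumption on $T$ ensures $\beta d\le1/128$.

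**Fresh contexts look random.** Let $\mathbb P_0$ be the shadow process with ratings of mean $p_t$. Its record is independent of $w$. Let $L_t(w)$ be the likelihood ratio of $H_t$ under $w$ with respect to $\mathbb P_0$. Define the decreasing events
$$\mathcal G_t=\{L_\tau(w)\le2^{b/2}\text{ for all }\tau\le t\}.$$
We claim that for any function $|\chi|\le1$ and an independent uniform $q'\in\{\pm1\}^d$,
$$\big|\mathbb E[\mathbf 1_{\mathcal G_t}\chi(H_t,z_t,q_t)]-\mathbb E[\mathbf 1_{\mathcal G_t}\chi(H_t,z_t,q')]\big|\le T^{-2}.\tag{7}$$

To see this, fix $H_t$. Put $\alpha(w)=2^{-b}L_t(w)\mathbf 1_{\mathcal G_t}\le2^{-b/2}$ and $A=\sum_w\alpha(w)$. Let $\alpha_z(q)$ be the sum of $\alpha(w)$ over those $w$ with $(-1)^{zw}=q$. For $w\ne w'$, the probability that $zw=zw'$ is $2^{-d}$. Hence
$$\mathbb E_z\sum_q\big(\alpha_z(q)-2^{-d}A\big)^2\le\sum_w\alpha(w)^2\le2^{-b/2}A .$$
The left side of (7) is at most $\mathbb E_0\sum_q|\alpha_{z_t}(q)-2^{-d}A|$. Since $\mathbb E_0A\le1$, Cauchy–Schwarz bounds this by $2^{d/2-b/4}\le T^{-2}$.

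**Bounding the regret.** Let $F=\sum_t\mathbb P(\mathcal G_t,\text{ step }t\text{ is forced})$. Apply (7) to conditional expectations given $H_t,z_t,q_t$, and use (6). This gives $\mathbb P(\mathcal G_t,\text{ hit at }t)\le2T^{-2}$ and
$$\sum_t\mathbb E[\mathbf 1_{\mathcal G_t}\ell_t]\ge\beta dT\,\mathbb P(\mathcal G_T)+F/4-2 .$$
The real regret is at least $\sum_t\mathbf 1_{\mathcal G_t}\ell_t$ unless a hit occurs at some step $t$ where $\mathcal G_t$ holds. That event has probability at most $2/T$, so
$$\mathbb ER_T\ge\beta dT\,\mathbb P(\mathcal G_T)+F/4-4.\tag{8}$$
If $F>T/d$, we are done, because $T\ge Cd^4b$. Assume from now on that $F\le T/d$.

**Bounding the information.** Let $L^*$ be the likelihood ratio stopped when it first exceeds $2^{b/2}$, so that $\log L^*=\sum_{t\le T}\mathbf 1_{\mathcal G_t}\log(L_{t+1}/L_t)$. Relative entropy is at most chi-squared divergence, and $p_t(1-p_t)\ge1/6$. By (5), (7) and Lemma 8,
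$$\begin{aligned}\mathbb E\log L^*&\le6\sum_t\mathbb E[\mathbf 1_{\mathcal G_t}\beta^2\langle q_t,\Delta_t\rangle^2]\\&\le6\beta^2\sum_t\mathbb E[\mathbf 1_{\mathcal G_t}\|\Delta_t\|^2]+1\le\frac{12C_0b}{C_1}+1 .\end{aligned}$$
The negative part of $\log L^*$ has mean at most $\mathbb E[1/L^*]=1$. Markov's inequality gives
$$\mathbb P(\mathcal G_T^c)\le\frac{12C_0b/C_1+2}{(b/2)\log2}\le\frac12$$
for large $C_1$ and $T$. By (8), $\mathbb ER_T\ge\beta dT/2-4$. This is an average over $w$, so some fixed $w$ attains it. $\blacksquare$

### Proof of Proposition 4

**The upper bound.** We may assume that $T\ge d$ and that $T$ exceeds a large constant. Let $\mathcal B$ be the ball of radius $\frac12$. Hypotheses are vectors $h\in\mathbb R^d$, and $\nu=\mathcal N(\bar w,\Sigma)$ with $\bar w\in\mathcal B$. Initially $\nu=\mathcal N(0,I)$. In the notation of Section 3,
$$e_h=\Sigma^{-1/2}(h-\bar w),\qquad\phi_i=\Sigma^{1/2}(x_i-x_1).$$

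Draw $J$ with $\mathbb P(J=k)=\frac344^{-k}$ for $k\ge0$, and set
$$R=\min(2^J\sqrt d,\ T\sqrt d,\ \bar r),\qquad\lambda_h=6(1+\|e_h\|^2/d),\qquad\bar\lambda=12 .$$
Then $\mathbb ER\le2\sqrt d$ and $\mathbb ER^2\le Cd\log T$. Taking the least $k\ge0$ with $2^k\sqrt d\ge\|e_h\|$ shows that $h$ is covered whenever $\|e_h\|\le T\sqrt d$. Post $\mu+BR\gamma$ and define $X_h$ by (1), omitting its first term if $\bar r<1$.

Let $U=(1-1/T)w+\mathcal B/T$. Its points lie in $\mathcal B$ and are within $1/T$ of $w$. For $h\in U$,
$$\mathbb EX_h\ge\rho-C(d+\|e_h\|^2)/T.\tag{9}$$
For $\bar r\ge1$, this follows from Lemma 6. For $\bar r<1$, we have $R=\bar r$, so the third term of (3) alone exceeds $1\ge\rho$, and (9) follows again.

The statistic $X_h$ is quadratic in $e_h$. Write it as $X_h=c_0+\langle\alpha,e_h\rangle+e_h^\top Ae_h$ with $A$ symmetric. With $\zeta=1+R\|\gamma\|_\infty$, the first bound in (4) gives
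$$|c_0|\le C\zeta,\qquad\|\alpha\|\le C(1+R+R\zeta\|\xi\|),\qquad\|A\|_F\le C\|\xi\| .$$
The second bound in (4) then gives
$$\mathbb E\big[c_0^2+\|\alpha\|^2+\|A\|_F^2\big]\le Cd^2\log T.\tag{10}$$
Let $\mathcal E=\{\|\xi\|^2\le Cd\log T\}$, with $C$ chosen so that $\mathbb P(\mathcal E^c)\le T^{-5}$. By (10) and Cauchy–Schwarz, $|\mathbb E[X_h\mathbf 1_{\mathcal E^c}]|\le C(1+\|e_h\|^2)/T$. For a large constant $C_2$, the function
$$Y_h=X_h\mathbf 1_{\mathcal E}+C_2(d+\|e_h\|^2)/T$$
therefore satisfies $\mathbb EY_h\ge\rho$ on $U$, and $\int Y_h\,d\nu=2C_2d/T$.

Let $\eta=(dT)^{-1/2}$, and let $\alpha',A'$ be the linear and quadratic coefficients of $Y_h$. Then $\eta\|A'\|_F\le C\sqrt{\log T/T}\le1/4$, so $e^{\eta Y_h}\nu(dh)$ is proportional to a Gaussian. Its total mass $Z$ satisfies
$$\begin{aligned}\log Z-\eta\int Y_h\,d\nu&=-\tfrac12\log\det(I-2\eta A')-\eta\operatorname{tr}A'+\tfrac12\eta^2\alpha'^\top(I-2\eta A')^{-1}\alpha'\\&\le\eta^2\big(2\|A'\|_F^2+\|\alpha'\|^2\big).\end{aligned}$$
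The algorithm normalizes this Gaussian and projects its mean onto $\mathcal B$, in the norm given by its inverse covariance. The projection cannot decrease the density at any point of $\mathcal B$.

Write $\nu_t(h)$ for the density at time $t$. Summing over time and using (10), we obtain for $h\in U$
$$\mathbb E\log\nu_{T+1}(h)-\log\nu_1(h)\ge\eta\,\mathbb ER_T-C\eta d-C\eta^2d^2T\log T .$$
Average over $h$ uniform in $U$. By Jensen's inequality, the left side is at most $-\log\operatorname{vol}(U)+2d\le Cd\log T$. Dividing by $\eta$ gives the regret bound.

Finally, $\max_i\gamma_i$ is sub-Gaussian about its mean $\omega$, with scale $O(\omega)$. So $O(\log T)$ samples produce a valid $\bar r$ with probability at least $1-T^{-2}$. Failures add at most 1 to the expected regret.

**The lower bound.** Use the hard agents with $\mathcal X=(\mathbb Z/T)^d\cap[-4,4]^d$, a constant context, and $q_t=q$. The coordinates of $q$ are independent standard Gaussians conditioned on $[-1,1]$. Each has variance greater than $1/4$. Set $\beta^2=d/(C_1T\log T)$, so that $\beta d\le1/128$. This is a linear model with features $x/(4\sqrt d)$ and parameter $w=4\sqrt d\,\beta q$.

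Define the shadow process recursively. Let $\bar q_t$ and $\Sigma_t$ be the mean and covariance of $q$ given $H_t$, and let $\mathcal D_t$ be the conditional law of $q-\bar q_t$. The real agents use the same $\bar q_t,\mathcal D_t$ up to the first hit and have zero preferences afterwards.

By (5), each rating multiplies the posterior density by a positive affine function of $q$. The posterior density is therefore $e^{-\|q\|^2/2}$ times a log-concave function. The Brascamp–Lieb inequality [6] implies that a density equal to $e^{-\lambda\|y\|^2/2}$ times a log-concave function has covariance at most $I/\lambda$. Hence $\Sigma_t\preceq I$.

Given $y+y'$, the difference $y'-y$ has an even density of this form with $\lambda=\frac12$. Its exponential tilts also have this form. Its log moment generating function thus has zero gradient at the origin and Hessian at most $2I$ everywhere. This proves (S).

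Given $H_t$, the vector $\delta$ has law $\mathcal D_t$, so (6) applies directly. Let $F$ be the expected number of forced steps. The probability of any hit is at most $1/T$, so
$$\mathbb ER_T\ge\beta\sum_t\mathbb E\operatorname{tr}\Sigma_t+F/4-2 .$$
If $F>T/d$, we are done, because $T\ge Cd^5$. Otherwise, since ratings are binary, (5) gives
$$\bar q_{t+1}-\bar q_t=\frac{\beta\,(V_t-p_t)}{p_t(1-p_t)}\,\Sigma_t\Delta_t .$$
Consequently,
$$\mathbb E\operatorname{tr}\Sigma_t-\mathbb E\operatorname{tr}\Sigma_{t+1}=\mathbb E\|\bar q_{t+1}-\bar q_t\|^2\le6\beta^2\,\mathbb E\|\Delta_t\|^2 .$$
By Lemma 8, for $C_1\ge96C_0$ and all $t\le T$,
$$\mathbb E\operatorname{tr}\Sigma_t\ge d/4-12C_0d/C_1\ge d/8 .$$
Thus $\mathbb ER_T\ge\beta dT/8-2$, and some fixed $q$ attains this average. $\blacksquare$

### Proof of Proposition 5

Hypotheses are now pairs $h=(f,S)$. Let $p_h$ be uniform on $S(z)$, and let $p=\int p_h\,d\nu$. Draw $I=(i_1,\dots,i_m)$ independently from $p$, and display these items. Set
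$$L_h=\frac1m\sum_{l=1}^m\frac{p_h(i_l)}{p(i_l)} .$$
Then $\nu_I(h)=\nu(h)L_h$ is a probability distribution. Run steps 1–3 of Section 3.2 on the displayed items with $\nu_I$, obtaining $X_h$ and $v_{I,h}$. Set both to zero when $L_h=0$. Update the weights by (2), replacing $X_h$ and $v_h$ with
$$Y_h=m(L_h-1)V+mL_hX_h,\qquad v_h=2m^2\,\mathbb E_I\big[(L_h-1)^2+L_h^2v_{I,h}\big].$$

We have $\int Y_h\,d\nu=0$ and $\mathbb EY_h^2\le v_h$. Since $p_h\le1/k$ and $\mathbb E[1/p(i_1)]\le K$, we also have $\mathbb E\max_hL_h\le K/k$. The displayed items have width at most $\min(d,m)$. Therefore
$$\int v_h\,d\nu\le2m^2\,\mathbb E\Big[\max_hL_h\Big(1+\int v_{I,h}\,d\nu_I\Big)\Big]\le Cm^2\min(d,m)^2\,\frac Kk .$$

Now let $h=(f^*,S)$. Put $u^+=\max_lu_{i_l}$ and $\bar u=\mathbb E[V\mid I]\le u^+$. When $L_h>0$, Lemma 6 gives $\mathbb E[X_h\mid I]\ge u^+-\bar u$. So in all cases
$$\mathbb E[Y_h\mid I]\ge m(L_h-1)u^++m(u^+-\bar u)\ge m(L_h-1)u^++u^+-\bar u .$$
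The function
$$\Phi(p)=\mathbb Eu^+=\int_0^1\Big(1-\big(1-p\{i:u_i\ge y\}\big)^m\Big)\,dy$$
is concave in $p$. Its derivative in the direction $p_h-p$ equals $\mathbb E[m(L_h-1)u^+]$, which is therefore at least $\Phi(p_h)-\Phi(p)$. It follows that
$$\mathbb EY_h\ge\Phi(p_h)-\mathbb Eu_a\ge(1-e^{-m/k})\max_{i\in S(z)}u_i-\mathbb Eu_a .$$
The last step holds because $m$ draws from $p_h$ miss the best item of $S(z)$ with probability at most $e^{-m/k}$. Lemma 7, with $\rho_t$ equal to the right side and $\varepsilon=0$, completes the proof. $\blacksquare$
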